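# XCopy: Making quadratically many copies of a density matrix from matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced trace estimators reach relative error $O(1/m)$ with $m$ matrix–vector products (matvecs), as though they had averaged $m^2$ independent observations. This paper proves a general form of this exchange rate. Let $A=BB^*$ and $\rho=A/\operatorname{tr}A$. A new exchangeable estimator, XCopy, uses $O(\sqrt k+\log(1/\delta))$ matvecs with $B$ and $B^*$ to produce a random density matrix whose mean is within trace distance $\delta$ of $\rho^{\otimes k}$. It therefore reproduces any measurement of $k$ independent copies of $\rho$, including entangled measurements. Matvecs with $A$ alone suffice for unitarily invariant measurements. When the effective rank is large compared with $m$, just $m$ complex Gaussian samples yield $(1/4-\varepsilon)m^2$ copies. In high dimension, no adaptive algorithm with $m$ matvecs can guarantee $(1/4+\varepsilon)m^2$ copies as $m\to\infty$. All bounds count matvecs or samples, not arithmetic operations.

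## 1. Introduction

Many randomized matrix algorithms multiply an input matrix $A$ by a few random vectors and use the results to estimate a quantity $Q(A)$. Epperly, Tropp, and Webber [5] asked how to extract the most from such data. They advocated estimators that treat the test vectors symmetrically, and they chose the trace as a case study.

For a positive-semidefinite (psd) matrix, their estimators, like Hutch++ [14], achieve relative variance $O(m^{-2})$ from $m$ matvecs. This gain appears to depend on the linearity of the trace. What happens for an arbitrary quantity $Q(A)$?

To pose this question, we need a notion of an independent observation of a matrix. Quantum statistics provides one.

1. A **state**, or density matrix, is a psd matrix with trace one. The state $\rho^{\otimes k}$ represents $k$ independent copies of $\rho$.
2. A **measurement** is a family of psd matrices $E_y$ that sum to the identity. Applied to $k$ copies, it returns $y$ with probability $\operatorname{tr}(E_y\rho^{\otimes k})$.

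For diagonal $\rho$, measurements are exactly the statistical procedures based on $k$ independent draws from a probability vector. For general $\rho$, they also include *entangled* procedures, which act on all the copies jointly.

Throughout, $B\in\mathbb C^{N\times M}$ is nonzero, $A=BB^*$, and $\rho=A/\operatorname{tr}A$. For instance, $B=\exp(-\beta H/2)$ gives the thermal states behind the partition functions computed in [5]. We will establish the following principle.

> **Squaring principle:** Whatever can be learned from $m^2$ independent copies of $\rho$ can be learned from $O(m)$ matvecs with $B$ and $B^*$, up to an exponentially small loss in success probability.

It is enough to solve one problem.

> **Copy simulation problem:** Using matvecs, describe a random state $\widehat\rho$ on $(\mathbb C^N)^{\otimes k}$ that makes
> $$\operatorname{err}(\widehat\rho):=\tfrac12\big\|\mathbb E\widehat\rho-\rho^{\otimes k}\big\|_*=\max_{0\preceq E\preceq I}\operatorname{tr}\big(E(\rho^{\otimes k}-\mathbb E\widehat\rho)\big)$$
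> small.

Indeed, given any measurement, we can return $y$ with probability $\operatorname{tr}(E_y\widehat\rho)$. The law of this answer is within total variation distance $\operatorname{err}(\widehat\rho)$ of the law produced by true copies.

### 1.1. Two simple estimators

Let $\Omega\in\mathbb C^{M\times m}$ be a standard complex Gaussian matrix, and put $X=B\Omega$.

#### 1.1.1. The plug-in estimator

We might return $(XX^*/\operatorname{tr}XX^*)^{\otimes k}$. This idea fails when $k\gg m$. If $\rho$ is a normalized projector of very high rank, then $XX^*/\operatorname{tr}XX^*$ is nearly a normalized projector of rank $m$. A measurement of $O(m)$ copies detects the difference [2].

#### 1.1.2. The unbiased estimator

Let $P(\pi)$ permute tensor factors according to $\pi\in\mathsf S_k$. For any matrix $\tau$ on $(\mathbb C^m)^{\otimes k}$, Wick's formula gives
$$
\mathbb E\big[X^{\otimes k}\,\tau\,(X^*)^{\otimes k}\big]=\sum_{\pi\in\mathsf S_k}\operatorname{tr}\big(P(\pi)^*\tau\big)\,P(\pi)A^{\otimes k}.
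$$
When $k\le m$, the Weingarten weight $\tau$ cancels every term except $A^{\otimes k}$; see [3, 7]. Two obstacles remain. No weight cancels all the other terms when $k>m$. The estimate also has a random trace, so it is not a state, and dividing by that trace introduces bias.

### 1.2. A new exchangeable estimator

We overcome the first obstacle by accepting an exponentially small failure of cancellation. We overcome the second by replacing division with an accept–reject step.

#### 1.2.1. The Plancherel state

For a partition $\lambda$ of $n$, let $\ell(\lambda)$ be its number of parts. Let $\mathsf V_\lambda$ be the associated irreducible representation of $\mathsf S_n$, with dimension $f_\lambda$ and character $\chi_\lambda$. Schur–Weyl duality [6] gives
$$
(\mathbb C^m)^{\otimes n}=\bigoplus_{\ell(\lambda)\le m}\mathsf V_\lambda\otimes\mathsf W_\lambda ,
$$
where the $\mathsf W_\lambda$ are distinct irreducible representations of the unitary group. Write $\Pi_\lambda$ for the projector onto a summand.

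Let $L_n$ be the length of the longest increasing subsequence of a uniformly random permutation of $n$ letters. The numbers $f_\lambda^2/n!$ sum to one, and Schensted's correspondence [17] shows that
$$
p:=\sum_{\ell(\lambda)>m}\frac{f_\lambda^2}{n!}=\mathbb P\{L_n>m\}.
$$
Define the *Plancherel state*
$$
\tau:=\frac1{1-p}\sum_{\ell(\lambda)\le m}\frac{f_\lambda^2}{n!}\,\frac{\Pi_\lambda}{\operatorname{tr}\Pi_\lambda}.\tag{1.1}
$$
It does not depend on the input. It commutes with every $P(\pi)$ and with $U^{\otimes n}$ for every unitary $U$.

#### 1.2.2. The XCopy estimator

XCopy has integer parameters $m\ge2$ and $n\ge k$. It collects data in the same pattern as Hutch++.

**Algorithm 1.1 (XCopy).**

1. *Sample* independent standard complex Gaussian matrices $\Psi\in\mathbb C^{N\times4m}$ and $\Omega\in\mathbb C^{M\times m}$.
2. *Sketch* $Q=\operatorname{orth}(B^*\Psi)$.
3. *Multiply* by $B$ to obtain $\widehat A=(BQ)(BQ)^*$ and $X=B(I-QQ^*)\Omega$.
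4. *Define*, for $\xi\in\mathbb C^{m\times m}$,
$$
\mathcal S(\xi)=\operatorname{tr}(\xi)\,\widehat A+X\xi X^*,\qquad K=\operatorname{tr}(\widehat A)\,I+X^*X.
$$
5. *Filter* each of the $n$ tensor factors of $\tau$ through the map
$$
\mathcal T^{b}(\xi)=b^{-1}\mathcal S(\xi)\ \oplus\ \operatorname{tr}\big((I-K/b)\xi\big),\qquad b=\|K\|.\tag{1.2}
$$
The first block means "accept" and the second means "reject."
6. *Output* the joint state of the first $k$ accepted factors, substituting $(I/N)^{\otimes k}$ when fewer than $k$ are accepted.

The algorithm uses at most $9m$ matvecs in two batches. Section 2.1 gives its output in closed form.

*Basic XCopy* omits $\Psi$ and $Q$, taking $\widehat A=0$ and $X=B\Omega$. Its only input is $m$ independent samples from $\mathcal{CN}(0,A)$.

### 1.3. Theoretical guarantees

The main result holds for every spectrum and in every dimension.

**Theorem 1.1 (Copies from matvecs).** *There is an absolute constant $C$ such that the following hold for all $k\ge1$ and $\delta\in(0,1)$.*

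*(a) With suitable parameters, XCopy uses at most $C(\sqrt k+\log(1/\delta))$ matvecs with $B$ and $B^*$, and $\operatorname{err}(\widehat\rho)\le\delta$.*

*(b) Suppose that only matvecs with $A$ are available. Consider any measurement whose elements commute with $U^{\otimes k}$ for all unitary $U$. The same number of matvecs, in two batches, suffices to sample its outcome on $\rho^{\otimes k}$ within total variation distance $\delta$.*

Without the low-rank approximation, the yield depends on the effective rank $\operatorname{tr}A/\|A\|$.

**Theorem 1.2 (Copies from Gaussian samples).** *Assume $\operatorname{tr}A/\|A\|\ge r\ge1$. With a suitable choice of $n$, basic XCopy has the following guarantees.*

*(a) If $k\le m\min(m,r)/C$, then $\operatorname{err}(\widehat\rho)\le Ce^{-m/C}$. Here $C$ is an absolute constant.*

*(b) For each $\varepsilon\in(0,1/4)$, there is a constant $C_\varepsilon$ such that*
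$$
r\ge C_\varepsilon m\quad\text{and}\quad k\le\big(\tfrac14-\varepsilon\big)m^2\qquad\Longrightarrow\qquad\operatorname{err}(\widehat\rho)\le C_\varepsilon e^{-m/C_\varepsilon}.
$$

The square root, the constant $1/4$, and the dependence on $r$ are all optimal.

**Theorem 1.3 (Lower bounds).**

*(a) Let $N\ge M$ and $N>q$. For every adaptive randomized algorithm using at most $q$ matvecs with $B$ and $B^*$, some $B\in\mathbb C^{N\times M}$ with orthonormal columns forces*
$$
\operatorname{err}(\widehat\rho)\ge\mathbb P\{L_k>q\}-\frac{k^2}{2M}-\frac{k^2M}{N-q}.
$$

*(b) Let $r\ge1$ be an integer, $N\ge2r$, and $k\ge36$. Suppose an algorithm sees only $m$ samples from $\mathcal{CN}(0,A)$ and has error at most $1/4$ whenever $\operatorname{tr}A/\|A\|\ge r$. Then $k\le110\,mr$.*

In part (a), take $M=k^3$ and $N=k^6+q$. Since $L_k/\sqrt k\to2$ in probability, the error tends to one when $k\ge(1/4+\varepsilon)q^2$ and $q\to\infty$. These inputs have effective rank $k^3$, so they belong to the regime of Theorem 1.2(b). In that regime, the threshold is asymptotically $2\sqrt k$ matvecs, and nonadaptive Gaussian test vectors attain it.

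### 1.4. Benefits and limitations

1. **Generality.** The queries do not depend on the quantity being estimated.
2. **Distributional accuracy.** The whole law of a $k$-copy procedure transfers, up to $\delta$. This includes confidence levels and testing errors.
3. **Transfer of lower bounds.** Lower bounds for Gaussian covariance problems imply lower bounds for entangled quantum measurements (Section 3).

The output has a short description, namely $BQ$ and $X$, but evaluating a general measurement on it may take time exponential in $k$. Each run supplies one use of $\rho^{\otimes k}$. For measurements that are not unitarily invariant, Theorem 1.1 requires the factor $B$. No optimality is claimed for the dependence on $\delta$.

### 1.5. A brief history

Hutch++ [14] established the $O(m^{-2})$ relative variance bound for the trace of a psd matrix. XTrace and XNysTrace [5] combined this variance reduction with the symmetrization principle of Halmos [9]. Steps 1–3 of XCopy follow Hutch++.

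The unbiased estimator in Section 1.1.2 comes from known moment formulas for Wishart and Haar matrices [3, 7]. Up to normalization, (1.1) is the Weingarten operator of Collins and Śniady [3]. Kong and Valiant [10] used unbiased estimates of spectral moments to learn covariance spectra from few samples.

The closest antecedents for the square root are in quantum property testing. Childs, Harrow, and Wocjan [2] compared the partition distribution of $(I/N)^{\otimes k}$ with the weights $f_\lambda^2/k!$. O'Donnell and Wright [15] used monotone subsequences to show that testing for rank $r$ with one-sided error takes order $r^2$ copies. The observation that only $O(\sqrt k)$ parts of $\lambda$ matter comes from this literature.

Other reductions act between quantum resources. Wang and Zhang [20] simulate quantum queries using copies, and Lowe and Tan [13] reduce the dimension of given copies. The input here is classical. To the best of my knowledge, the conversion of matvecs or Gaussian samples into quadratically many quantum copies is new.

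### 1.6. Outline

Section 2 treats implementation, Section 3 gives applications, and Section 4 proves the theorems.

### 1.7. Notation

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. Singular values are $s_1\ge s_2\ge\cdots$. Matvecs and samples are complex; for real inputs, each can be formed from two real ones.

A *channel* is a completely positive, trace-preserving linear map on matrices. The diamond norm $\|\cdot\|_\diamond$ is the completely bounded nuclear-to-nuclear norm. It equals one for channels, is multiplicative under tensor products, and is submultiplicative under composition [21, §3.3].

## 2. Implementation of the exchangeable estimator

### 2.1. Computing XCopy

The map $\mathcal S$ is completely positive, and $\operatorname{tr}\mathcal S(\xi)=\operatorname{tr}(K\xi)$. Hence $\mathcal T^b$ is a channel for every $b\ge\|K\|$. Note that $K\neq0$ almost surely.

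The state $(\mathcal T^b)^{\otimes n}(\tau)$ is block diagonal, with one block for each set of accepted factors. In every block with exactly $j\ge k$ accepted factors, trace out all but the first $k$. Because $\tau$ is permutation invariant, these contributions add up to
$$
\Gamma_j(b)=\binom nj b^{-n}\big(\mathcal S^{\otimes k}\otimes\operatorname{tr}^{\otimes(n-k)}\big)\Big[\big(I^{\otimes k}\otimes K^{\otimes(j-k)}\otimes(bI-K)^{\otimes(n-j)}\big)\tau\Big].
$$
Each $\Gamma_j(b)$ is psd, and $\Sigma(b):=\sum_{j=k}^n\Gamma_j(b)$ has trace at most one. The output of XCopy is
$$
\widehat\rho=\Sigma(\|K\|)+\big(1-\operatorname{tr}\Sigma(\|K\|)\big)(I/N)^{\otimes k}.\tag{2.1}
$$
Replacing $\Omega$ by $\Omega U$ for a unitary $U$ leaves (2.1) unchanged. In particular, the estimator is symmetric in the columns of $\Omega$.

### 2.2. Normalization of the filter

The algorithm uses the random level $\|K\|$. The next lemma lets us analyze a deterministic level instead.

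**Lemma 2.1 (Monotonicity).** *For every $b\ge\|K\|$, we have $\Sigma(b)\preceq\widehat\rho$.*

*Proof.* Set $b_0=\|K\|$. Applying $\mathcal T^b$ is the same as applying $\mathcal T^{b_0}$ and then retaining an accepted factor with probability $b_0/b$. Each block of $(\mathcal T^{b_0})^{\otimes n}(\tau)$ is invariant under permutations of its accepted factors. Thus any $k$ of those factors have the same joint partial trace. It follows that
$$
\Sigma(b)=\sum_{j=k}^n\mathbb P\{\operatorname{Bin}(j,b_0/b)\ge k\}\,\Gamma_j(b_0)\preceq\Sigma(b_0)\preceq\widehat\rho.\qquad\square
$$

### 2.3. Working without a factor

Suppose that only matvecs with $A$ are available. For the analysis, set $B=A^{1/2}$. Replace step 2 by $Q=\operatorname{orth}(A\Psi)$, and put
$$
Z=\big[\,Q\quad(I-QQ^*)\Omega\,\big].
$$
XCopy would use the data $BZ$. A second batch of matvecs gives its Gram matrix $Z^*AZ$. Choose any matrix $Y$ with $N$ rows and $Y^*Y=Z^*AZ$, and use $Y$ in place of $BZ$.

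Equality of the Gram matrices implies $Y=UBZ$ for some unitary $U$. Formula (2.1) then returns $U^{\otimes k}\widehat\rho\,(U^*)^{\otimes k}$. Every unitarily invariant measurement has the same outcome probabilities on this state as on $\widehat\rho$.

## 3. Applications

A *task* specifies a set of acceptable answers for each state $\rho$ in some family.

**Corollary 3.1 (Transfer).** *Suppose a measurement of $k$ copies solves a task with probability at least $2/3$. Then each of the following resources suffices to solve it with probability at least $3/5$.*

*(a) $O(\sqrt k)$ matvecs with $B$ and $B^*$, in two batches.*

*(b) $O(\sqrt k)$ matvecs with $A$, in two batches, if the family and the acceptable answers are unitarily invariant.*

*(c) $O(\sqrt k+k/r)$ samples from $\mathcal{CN}(0,A)$, if every state in the family has effective rank at least $r\ge1$.*

*Proof.* Apply Theorem 1.1 or Theorem 1.2(a) with error at most $1/15$. For (b), first average the measurement over conjugation by $U^{\otimes k}$. This makes it invariant and preserves its success guarantee. $\square$

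**Trace estimation.** Suppose $\operatorname{tr}A$ is known within a constant factor. Append a known diagonal entry of comparable size to $A$, and measure whether each copy occupies the new coordinate. The resulting coin flips determine $\operatorname{tr}A$ to relative error $O(k^{-1/2})$. The familiar $O(1/m)$ rate thus comes from a two-outcome measurement.

**Nonlinear quantities.** For fixed $\varepsilon$, the sorted spectrum of $\rho$ can be estimated to $\ell_1$ error $\varepsilon$ from $o(N^2)$ copies [16]. By part (b), it can be estimated from $o(N)$ matvecs with $A$ in two batches, with no assumption on conditioning or decay.

Likewise, $\|\rho_1-\rho_2\|_*$ can be estimated to fixed additive error from $O(N^2/\log^4N)$ copies [1]. Running XCopy independently on the two factors gives a two-batch algorithm with $O(N/\log^2N)$ matvecs.

**Quantum lower bounds.** Consider a task on states of effective rank at least $r$ that needs $m$ Gaussian samples for success probability $3/5$. By part (c), success probability $2/3$ requires $\Omega(m\min(m,r))$ copies, even with entangled measurements.

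## 4. Theoretical analysis

The proof interpolates between true copies and XCopy by running the samples as a Brownian motion. Along this path, a single filter is a martingale. The only drift comes from interactions between pairs of filters, which the Plancherel state nearly cancels.

### 4.1. Cancellation in the Plancherel state

**Lemma 4.1 (Cancellation).** *Let $n\ge2$, and let $\sigma$ transpose $n-1$ and $n$. Define $\Delta=\operatorname{tr}_n(P(\sigma)\tau)$, where $\operatorname{tr}_n$ traces out the last factor. Then*
$$
\|\Delta\|_*\le\frac p{1-p}.
$$

*Proof.* Extend $P$ and $\chi_\lambda$ linearly to the group algebra $\mathbb C[\mathsf S_n]$. From (1.1),
$$
\operatorname{tr}(P(a)\tau)=\frac1{1-p}\sum_{\ell(\lambda)\le m}\frac{f_\lambda}{n!}\,\chi_\lambda(a)\qquad\text{for }a\in\mathbb C[\mathsf S_n].\tag{4.1}
$$

The matrix $\Delta$ commutes with $U^{\otimes(n-1)}$ for every unitary $U$. By Schur–Weyl duality, $\Delta=\bigoplus_\nu\Delta_\nu\otimes I$, where $\nu$ ranges over the partitions of $n-1$ with at most $m$ parts.

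For these $\nu$, choose a unitary $a_\nu$ on $\mathsf V_\nu$ with $\operatorname{tr}(a_\nu\Delta_\nu)=\|\Delta_\nu\|_*$. For all other partitions of $n-1$, set $a_\nu=I$. The $*$-algebra isomorphism $\mathbb C[\mathsf S_{n-1}]\cong\bigoplus_\nu\operatorname{End}(\mathsf V_\nu)$ produces a unitary element $a\in\mathbb C[\mathsf S_{n-1}]$ with
$$
\|\Delta\|_*=\operatorname{tr}(P(a)\Delta)=\operatorname{tr}(P(a\sigma)\tau).
$$

The element $a\sigma$ is supported on the coset $\mathsf S_{n-1}\sigma$, which does not contain the identity. Its trace in the regular representation therefore vanishes:
$$
\sum_\lambda f_\lambda\chi_\lambda(a\sigma)=0.
$$
Since $a\sigma$ is unitary, we also have $|\chi_\lambda(a\sigma)|\le f_\lambda$. Substitution into (4.1) gives
$$
\|\Delta\|_*=\frac1{1-p}\Bigg|\sum_{\ell(\lambda)>m}\frac{f_\lambda}{n!}\,\chi_\lambda(a\sigma)\Bigg|\le\frac p{1-p}.\qquad\square
$$

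### 4.2. A maximal inequality

Let $W_t$ be an $N\times m$ matrix of independent complex Brownian motions, each normalized so that $\mathbb E|w_t|^2=t$.

**Lemma 4.2.** *Let $R\succeq0$, $X_t=R^{1/2}W_t$, and $Z_t=X_t^*X_t-t\operatorname{tr}(R)I$. With probability at least $1-2e^{-m}$,*
$$
\sup_{0\le t\le1}\|Z_t\|\le7\sqrt m\,\|R\|_{\rm F}+12m\|R\|.
$$

*Proof.* Assume $R\ne0$, and fix a unit vector $u$. The process $u^*Z_tu$ is a martingale. At time one, it has the law of $\sum_i\mu_i(e_i-1)$, where the $\mu_i$ are the eigenvalues of $R$ and the $e_i$ are independent standard exponential variables. Hence
$$
\log\mathbb E\,e^{z\,u^*Z_1u}\le\frac{z^2\|R\|_{\rm F}^2}{2(1-|z|\|R\|)}\qquad\text{for }|z|<1/\|R\|.
$$
Doob's inequality, optimized over $z$, gives
$$
\mathbb P\Big\{\sup_{t\le1}|u^*Z_tu|>\sqrt{2x}\,\|R\|_{\rm F}+x\|R\|\Big\}\le2e^{-x}.
$$
The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $9^{2m}$ points, and $\|Z_t\|$ is at most twice the maximum of $|u^*Z_tu|$ over that net. Take $x=6m$ and apply a union bound. $\square$

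### 4.3. XCopy error bound

**Proposition 4.3 (XCopy error).** *Fix psd matrices $\widehat A$ and $R$ with $A=\widehat A+R$. Let the $m$ columns of $X$ be independent $\mathcal{CN}(0,R)$ vectors. Choose $\alpha>0$ with $m\|R\|\le\alpha\operatorname{tr}A$, and put $\theta=(1+4\sqrt\alpha)^{-2}$. Then the state (2.1) satisfies*
$$
\operatorname{err}(\widehat\rho)\le\mathbb P\{\operatorname{Bin}(n,\theta)<k\}+2e^{-m}+8n^2\,\mathbb P\{L_n>m\}.\tag{4.2}
$$

*Proof.* We may assume $p\le1/2$, since otherwise the bound exceeds one. Set $b=\operatorname{tr}(A)/\theta$. Realize $X$ as the endpoint $X_1$ of the process in Lemma 4.2.

*Step 1: Interpolation.* Define the linear maps
$$
\mathcal J(Y)=b^{-1}\big(Y\oplus(-\operatorname{tr}Y)\big)
$$
and
$$
\mathcal T_t(\xi)=\operatorname{tr}(\xi)\,(0\oplus1)+\mathcal J\big(\operatorname{tr}(\xi)(A-tR)+X_t\xi X_t^*\big).
$$
At the endpoints,
$$
\mathcal T_0(\xi)=\operatorname{tr}(\xi)\,\big(\theta\rho\oplus(1-\theta)\big),\qquad\mathcal T_1=\mathcal T^b.
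$$
The rejection block of $\mathcal T_t(\xi)$ is $\operatorname{tr}((I-K_t/b)\xi)$, where
$$
K_t=\operatorname{tr}(A-tR)\,I+X_t^*X_t=\operatorname{tr}(A)\,I+Z_t.
$$
Since $A-tR\succeq0$ for $t\le1$, the map $\mathcal T_t$ is a channel whenever $\|K_t\|\le b$.

Introduce a stopping time and an event:
$$
T=\min\big(1,\ \inf\{t:\|K_t\|\ge b\}\big),\qquad\mathsf G=\Big\{\sup_{t\le1}\|K_t\|<b\Big\}.
$$
We have $b-\operatorname{tr}A=(8\sqrt\alpha+16\alpha)\operatorname{tr}A$, while
$$
\sqrt m\,\|R\|_{\rm F}\le\sqrt{m\|R\|\operatorname{tr}A}\le\sqrt\alpha\,\operatorname{tr}A.
$$
Lemma 4.2 therefore gives $\mathbb P(\mathsf G^c)\le2e^{-m}$.

*Step 2: The drift of one factor.* The quadratic covariations of $X_t$ are
$$
dX_{ai}\,d\overline{X_{cj}}=R_{ac}\delta_{ij}\,dt,\qquad dX_{ai}\,dX_{cj}=0.
$$
Thus $dX\,\xi\,dX^*=\operatorname{tr}(\xi)R\,dt$, which cancels the time derivative in $\mathcal T_t$. Consequently,
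$$
d\mathcal T_t(\xi)=\mathcal J\big(dX\,\xi X_t^*+X_t\,\xi\,dX^*\big).\tag{4.3}
$$

*Step 3: The drift of the tensor power.* Put $\Phi_t=\mathcal T_t^{\otimes n}(\tau)$. By (4.3) and Itô's product rule, the drift of $\Phi_t$ has one term for each ordered pair of distinct factors. The first factor in the pair supplies $dX$, and the second supplies $dX^*$.

For $\xi,\zeta\in\mathbb C^{m\times m}$,
$$
(dX\,\xi X_t^*)_{aa'}\,(X_t\zeta\,dX^*)_{cc'}=R_{ac'}\,(X_t\zeta\xi X_t^*)_{ca'}\,dt.
$$
Writing $F$ for the swap of two tensor factors, this identity reads
$$
(dX\,\xi X_t^*)\otimes(X_t\zeta\,dX^*)=\big(R\otimes X_t\zeta\xi X_t^*\big)F\,dt.
$$
Moreover, $\zeta\xi=\operatorname{tr}_2(F(\xi\otimes\zeta))$. By linearity, the pair $(n-1,n)$ contributes the drift
$$
\big(\mathcal T_t^{\otimes(n-2)}\otimes\mathcal V_t\big)(\Delta),\qquad\text{where}\quad\mathcal V_t(\xi)=\mathcal J^{\otimes2}\big((R\otimes X_t\xi X_t^*)F\big).
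$$
Since $\tau$ is permutation invariant, every other ordered pair contributes the same matrix with its factors permuted.

For $t\le T$, the map $\mathcal T_t$ is a channel and $\|X_t\|^2\le b$. We also have $\operatorname{tr}R\le b$ and $\|\mathcal J\|_\diamond\le2/b$. Therefore
$$
\|\mathcal V_t\|_\diamond\le4b^{-2}\operatorname{tr}(R)\,\|X_t\|^2\le4.
$$
By Lemma 4.1, the drift of $\Phi_t$ up to time $T$ has nuclear norm at most
$$
4n(n-1)\,\frac p{1-p}\le8n^2p.\tag{4.4}
$$

*Step 4: Comparison of the endpoints.* Fix $0\preceq E\preceq I$ on $(\mathbb C^N)^{\otimes k}$. Define a block-diagonal matrix $\widetilde E$ on $(\mathbb C^N\oplus\mathbb C)^{\otimes n}$ as follows. On a block with at least $k$ accepted factors, it acts as $E$ on the first $k$ and as the identity on the others. It vanishes on all remaining blocks. Then $0\preceq\widetilde E\preceq I$.

The process $g_t=\operatorname{tr}(\widetilde E\Phi_t)$ lies in $[0,1]$ for $t\le T$, and
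$$
g_0=\mathbb P\{\operatorname{Bin}(n,\theta)\ge k\}\,\operatorname{tr}(E\rho^{\otimes k}).
$$
It is a polynomial in $t$, $X_t$, and $\overline{X_t}$, all of which are bounded up to time $T$. Its stopped martingale part thus has mean zero, and (4.4) yields
$$
\mathbb E\,g_T\ge g_0-8n^2p.
$$

On $\mathsf G$, we have $T=1$ and $\|K\|\le b$. Lemma 2.1 then gives $g_T=\operatorname{tr}(E\Sigma(b))\le\operatorname{tr}(E\widehat\rho)$. Hence
$$
\mathbb E\operatorname{tr}(E\widehat\rho)\ge\mathbb E[g_T\mathbf 1_{\mathsf G}]\ge\operatorname{tr}(E\rho^{\otimes k})-\mathbb P\{\operatorname{Bin}(n,\theta)<k\}-8n^2p-2e^{-m}.
$$
Since $E$ was arbitrary, (4.2) follows. $\square$

### 4.4. Bounds for low-rank approximations and increasing subsequences

We need two known inputs. The first follows from [8, Cor. 10.9]. For a real matrix and $2j$ standard Gaussian test vectors, where $j\ge4$, the randomized range finder has spectral-norm error at most
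$$
26\,s_{j+1}+12\,j^{-1/2}\Big(\sum_{i>j}s_i^2\Big)^{1/2},\tag{4.5}
$$
except with probability $6e^{-j}$. Padding by zeros removes any restriction on the dimensions.

**Lemma 4.4 (Residual norm).** *In Algorithm 1.1, and in the variant of Section 2.3, the residual $R=B(I-QQ^*)B^*$ satisfies*
$$
m\|R\|\le38^2\operatorname{tr}A
$$
*except with probability $6e^{-2m}$.*

*Proof.* Regard a complex matrix $Y$ as a real matrix of twice the dimensions. Each singular value is repeated twice, and the columns of $\Psi$ become real Gaussian test vectors. The complex span of $Y\Psi$ contains its real span. Thus (4.5), with $j=2m$, shows that $Q=\operatorname{orth}(Y\Psi)$ satisfies
$$
\|(I-QQ^*)Y\|\le26\,s_{m+1}(Y)+12\,m^{-1/2}\Big(\sum_{i>m}s_i(Y)^2\Big)^{1/2}.
$$
For $Y=B^*$, the right side is at most $38\sqrt{\operatorname{tr}(A)/m}$, and $\|R\|=\|(I-QQ^*)B^*\|^2$.

For $Y=A$, use $s_{m+1}(A)\le\operatorname{tr}(A)/m$ and $\sum_{i>m}s_i(A)^2\le(\operatorname{tr}A)^2/m$. The right side is then at most $38\operatorname{tr}(A)/m$, and
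$$
\|R\|=\|(I-QQ^*)A(I-QQ^*)\|\le\|(I-QQ^*)A\|.\qquad\square
$$

The second input concerns random permutations.

**Fact 4.5.**

*(a) $\mathbb P\{L_n\ge j\}\le\binom nj/j!\le(e^2n/j^2)^j$.*

*(b) $L_n/\sqrt n\to2$ in probability.*

*(c) For each $\gamma>0$, there is $C_\gamma$ such that $\mathbb P\{L_n>(2+\gamma)\sqrt n\}\le C_\gamma e^{-\sqrt n/C_\gamma}$.*

Part (a) is a union bound over subsequences. Part (b) is the theorem of Logan–Shepp [12] and Vershik–Kerov [19]. Part (c) follows from (b) and Talagrand's inequality [18, §7.1], which states that $\mathbb P\{L_n\ge\mu+u\}\le2\exp(-u^2/(4(\mu+u)))$ for a median $\mu$ and $u>0$. See also [4].

### 4.5. The complete error bounds

Take $n=\lfloor m^2/21\rfloor$. Fact 4.5(a) gives $\mathbb P\{L_n>m\}\le e^{-m}$. If $k\le n\theta/2$, then Proposition 4.3 and the Chernoff bound give
$$
\operatorname{err}(\widehat\rho)\le e^{-n\theta/8}+(2+8n^2)e^{-m}.\tag{4.6}
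$$

*Proof of Theorem 1.1.* Condition on $Q$. The columns of $X$ are independent $\mathcal{CN}(0,R)$ vectors, and $A=\widehat A+R$. On the event in Lemma 4.4, we may take $\alpha=38^2$, so that $\theta=153^{-2}$.

Choose $m=\lceil C'(\sqrt k+\log(1/\delta))\rceil$ with a large absolute constant $C'$. Then $k\le n\theta/2$. Averaging (4.6) over $Q$ and using convexity of the norm, we obtain
$$
\operatorname{err}(\widehat\rho)\le6e^{-2m}+e^{-n\theta/8}+(2+8n^2)e^{-m}\le\delta.
$$
The algorithm uses at most $9m$ matvecs, which proves (a). The same estimate holds for the variant in Section 2.3, which proves (b). $\square$

*Proof of Theorem 1.2.* Here $\widehat A=0$ and $R=A$, so we may take $\alpha=m/r$.

For (a), the Cauchy–Schwarz inequality gives $\theta\ge1/(17(1+m/r))$. When $C$ is large, the hypothesis on $k\ge1$ forces $m^2\ge21$, and hence $n\ge m^2/42$. Therefore
$$
n\theta\ge\frac{m\min(m,r)}{1428}\ge\frac m{1428}.
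$$
The claim follows from (4.6) for sufficiently large $C$.

For (b), take $n=\lfloor(1/4-\varepsilon/2)m^2\rfloor$ instead. If $r/m$ is large enough, then $\theta\ge1-\varepsilon$, and
$$
n\theta-k\ge\varepsilon m^2/4-1.
$$
Hoeffding's inequality makes the first term of (4.2) exponentially small in $m^2$. We also have $m\ge(2+2\varepsilon)\sqrt n$ and $n\ge m^2/8-1$. By Fact 4.5(c), the last term is exponentially small in $m$. Increase $C_\varepsilon$ to cover bounded values of $m$. $\square$

### 4.6. Proof of Theorem 1.3

*Part (a).* Let $B$ consist of the first $M$ columns of a Haar unitary $U\in\mathbb C^{N\times N}$, so that $\rho=BB^*/M$. On $(\mathbb C^M)^{\otimes k}$, define $\Pi=\sum_{\ell(\lambda)>q}\Pi_\lambda$. We test the output with the orthogonal projector
$$
E_B=B^{\otimes k}\,\Pi\,(B^*)^{\otimes k}.
$$

First consider true copies, for which $\operatorname{tr}(E_B\rho^{\otimes k})=M^{-k}\operatorname{tr}\Pi$. The formula
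$$
\Pi_\lambda=\frac{f_\lambda}{k!}\sum_{\pi\in\mathsf S_k}\chi_\lambda(\pi^{-1})P(\pi)
$$
shows that $\Pi_\lambda$ has diagonal entry $f_\lambda^2/k!$ at every basis tensor with distinct indices. The fraction of basis tensors with a repeated index is at most $k^2/(2M)$. Thus
$$
\operatorname{tr}(E_B\rho^{\otimes k})\ge\mathbb P\{L_k>q\}-\frac{k^2}{2M}.\tag{4.7}
$$

Now consider the algorithm. We may give it the stronger ability to query $U$ and $U^*$. Condition on its random seed and on all queries and responses, which together fix $\widehat\rho$. These data specify $U$ on a subspace $\mathsf X$ of dimension at most $q$. By Haar invariance, applied successively to each query, $U$ remains a uniformly random isometry from $\mathsf X^\perp$ onto $(U\mathsf X)^\perp$.

Write $B=B_0+B_1$, where $B_0$ is obtained by projecting the columns of $B$ onto $U\mathsf X$. The conditional mean of $B_1B_1^*$ is a multiple of the projector onto $(U\mathsf X)^\perp$, and its trace is at most $M$. Hence
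$$
\mathbb E[B_1B_1^*\mid\text{data}]\preceq\frac M{N-q}\,I.\tag{4.8}
$$

Since $B_0$ has rank at most $q$, Schur–Weyl duality gives $\Pi(B_0^*)^{\otimes k}=0$. A telescoping sum yields
$$
\Pi(B^*)^{\otimes k}=\Pi\sum_{i=1}^k(B_0^*)^{\otimes(i-1)}\otimes B_1^*\otimes(B^*)^{\otimes(k-i)}.
$$
Both $B$ and $B_0$ are contractions, so Cauchy–Schwarz implies
$$
E_B\preceq k\sum_{i=1}^kI^{\otimes(i-1)}\otimes B_1B_1^*\otimes I^{\otimes(k-i)}.
$$
By (4.8), $\mathbb E\operatorname{tr}(E_B\widehat\rho)\le k^2M/(N-q)$. Subtracting this from (4.7) proves the stated bound on average over $B$, and hence for some $B$.

*Part (b).* Set $\eta=3/\sqrt k\le1/2$, and consider
$$
\rho_\pm=\frac1{2r}\big((1\pm\eta)I_r\oplus(1\mp\eta)I_r\oplus0\big).
$$
Both states have effective rank at least $r$. Measure which block each copy occupies, and take a majority vote. By Hoeffding's inequality, this test identifies the sign with error probability at most $e^{-9/2}$.

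If the algorithm has error at most $1/4$ on both inputs, the two laws of its samples must therefore have total variation distance at least $1-2e^{-9/2}-1/2>0.47$. Their Kullback–Leibler divergence is
$$
mr\left(\frac{1+\eta}{1-\eta}+\frac{1-\eta}{1+\eta}-2\right)=\frac{4mr\eta^2}{1-\eta^2}\le\frac{48\,mr}k.
$$
Pinsker's inequality [11] gives $2(0.47)^2\le48\,mr/k$, so $k\le110\,mr$. $\square$
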